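# Finite Branch-and-Bound without Exhaustive Partitioning for Separable Piecewise Concave Programs over Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shectman and Sahinidis showed that rectangular branch-and-bound minimizes a separable concave function over a polytope in finitely many iterations if it partitions exhaustively and branches through optimal solutions. This paper removes exhaustiveness. With convex envelope bounds and exact arithmetic, it suffices to partition periodically through the solution of the relaxation in every variable that has a gap. The result holds for separable piecewise concave objectives, with any selection rule and any valid domain reduction. It bounds the depth of the tree in terms of the period, the dimensions of the problem and the numbers of pieces alone. We also show that the relaxed algorithm of Falk and Soland, which splits only a variable of largest gap, need not terminate. It is finite for concave programs with at most two nonlinear variables, but runs forever on a concave quadratic program in three variables.

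**Key words:** Global optimization, concave programming, branch-and-bound, ω-subdivision, finite termination.

## 1. Introduction

The subject of this paper is the separable piecewise concave program

$$\text{(SPCP):}\qquad \text{global min } f(x)=\sum_{j=1}^n f_j(x_j)\quad\text{subject to } x\in P=D\cap C .$$

Here $D\subseteq\mathbb R^n$ is defined by $m$ linear inequalities, $C=\prod_j[l_j,u_j]$ is a bounded box, and $P\neq\emptyset$. Given *breakpoints* $l_j=t_{j0}<\dots<t_{j\kappa_j}=u_j$ divide the $j$th interval into $\kappa_j$ pieces, and $f_j$ is real-valued and concave on each closed piece. Such a function may jump at a breakpoint, but it is lower semicontinuous, so the optimal value $f^\star$ is attained.

The case $\kappa_1=\dots=\kappa_n=1$ is the separable concave program (SCP), which models economies of scale and fixed charges. The larger class also contains all separable, lower semicontinuous, piecewise linear objectives.

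Rectangular branch-and-bound for these problems goes back to Falk and Soland [5], who partition at the solution $\omega$ of the relaxation. Soland [12] obtained a finite method for SCP by using weaker bounds. The work closest to ours is that of Shectman and Sahinidis [10]. They keep the bounds of [5] and obtain finiteness for SCP from exhaustive partitioning, branching on the incumbent, and least-lower-bound selection. They leave open whether the relaxed algorithm of Falk and Soland is finite, and how far finiteness extends beyond SCP.

Other exact methods for concave minimization add operations to branch-and-bound. Benson and Sayin [2] generate neighboring vertices, Locatelli and Thoai [9] modify simplicial algorithms, and Al-Khayyal and Sherali [1] augment convergent algorithms for problems with extreme point solutions. The methods of [4, 11] refine a piecewise linear underestimator and solve a mixed-integer program at each step. Hübner, Gupte and Rebennack [7] study spatial branch-and-bound for piecewise linear objectives.

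This paper makes three contributions.

1. Theorem 1 shows that partitioning through relaxed solutions is sufficient for finiteness on SPCP. It requires no exhaustiveness, no branching at incumbents or breakpoints, and no particular selection rule. It contains the finiteness criterion of [10] as a special case. For SCP it gives depth $2^{O(n+m)}$ whatever the data, and this order is attained.
2. Theorem 2 answers the question about the relaxed algorithm in the negative, with the smallest possible number of nonlinear variables.
3. Theorem 3 shows that Theorem 1 cannot be extended to admit any further lower semicontinuous term that is differentiable outside a finite set.

The finiteness proof uses two old ideas. A secant of a concave function overestimates it outside the interval of interpolation, which is the fact behind Soland's method. Finiteness then follows from the non-repetition of a combinatorial object, as in the simplex method. The new step is Lemma 3, which identifies such an object even though the feasible region changes from one subproblem to the next.

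Section 2 states the algorithm, and Section 3 proves finiteness. Section 4 treats the algorithms of [5], [10] and [12]. Section 5 examines objectives outside the class. Arithmetic is exact throughout.

## 2. Algorithm

### 2.1. Background and Outline of Algorithm

A *box* is a product of closed intervals, possibly degenerate, contained in $C$. The following scheme leaves the operations in italics unspecified, so that the analysis covers many algorithms at once.

**ALGORITHM 1.**

**Initialization.** Let the list $\mathcal S$ of open subproblems contain one subproblem, with box $C$. Set $U\leftarrow+\infty$.

**While** $\mathcal S\ne\emptyset$ **do**

> **Step 1.** *Select* a subproblem $s$ and remove it from $\mathcal S$. Optionally *reduce* its box. Call the resulting box $C^s$.
>
> **Step 2.** If $P\cap C^s=\emptyset$, discard $s$. Otherwise *bound* $s$, obtaining a point $\omega^s\in P\cap C^s$ and a lower bound $\beta^s$. If $f(\omega^s)<U$, set $\tilde x\leftarrow\omega^s$ and $U\leftarrow f(\omega^s)$. If now $\beta^s\ge U$, discard $s$.
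>
> **Step 3.** If $s$ was not discarded, *branch*: cover $C^s$ by finitely many sub-boxes and add them to $\mathcal S$ as the children of $s$.

**Return** $\tilde x$.

The incumbent $\tilde x$ and its value $U$ may also be improved at any time by other feasible points. An open subproblem inherits the bound of its parent, and may be deleted once that bound is at least $U$.

The root of the resulting tree has level $0$. A *path* descends from the root. The *depth* of the tree is the supremum of the number of branched subproblems on a path.

### 2.2. Bounding

Let $B=\prod_j[l_j^B,u_j^B]$ be a box. Let $W_j$ consist of $l_j^B$, $u_j^B$ and the breakpoints between them. Let $g_j^B$ be the largest convex function on $[l_j^B,u_j^B]$ that does not exceed $f_j$ on the finite set $W_j$. Then:

**(E1)** $g_j^B$ is affine between consecutive points of $W_j$, and equals $f_j$ at $l_j^B$ and $u_j^B$.

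Since $f_j$ is concave between consecutive points of $W_j$, we have $g_j^B\le f_j$ on the whole interval. Thus $g_j^B$ is the convex envelope of $f_j$ there, and consequently:

**(E2)** If $B'\subseteq B$, then $g_j^B\le g_j^{B'}\le f_j$ on $[l_j^{B'},u_j^{B'}]$.

Put $g^B(x)=\sum_j g_j^B(x_j)$. When $B=C^s$ we use the superscript $s$. The *gap* of variable $j$ at $x$ is $f_j(x_j)-g_j^B(x_j)$.

**OPERATION 1. BOUNDING.**

> Let $\omega^s$ be any minimizer of $g^s$ over $P\cap C^s$, and let $\beta^s=g^s(\omega^s)$.

This relaxation can be written as a linear program. For SCP it is the secant relaxation of [5, 10].

### 2.3. Selection and Domain Reduction

Any open subproblem may be selected. *Least-lower-bound selection* is the rule that chooses one with the smallest inherited bound.

Domain reduction may replace a box by any sub-box, or by the empty set, provided that no $x\in P$ with $f(x)<U$ is lost.

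Let $\mathcal J$ be a set of indices containing every $j$ for which $f_j$ is not affine, and every $j$ whose bounds are ever changed. Let $p=|\mathcal J|$. If only nonlinear variables are split or tightened, $p$ is the number of nonlinear variables.

### 2.4. Branching

**DEFINITION 1.** A point $x\in C$ is *settled* in a box $B$ if, for every $j$,

$$x_j\notin[l_j^B,u_j^B]\qquad\text{or}\qquad g_j^B(x_j)=f_j(x_j).\tag{1}$$

The point need not belong to $B$. By (E1), splitting variable $j$ at $x_j$ makes (1) true for that $j$ in both parts. By (E2), once (1) holds for an index $j$, it holds for that index in every sub-box.

A branched subproblem has $\beta^s<U\le f(\omega^s)$. Hence some variable has a positive gap at $\omega^s$, and the next two rules are well defined. The first is the stronger of the two refining rules of Falk and Soland [5].

**OPERATION 2. COMPLETE ω-PARTITIONING.**

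> Split $C^s$ at $\omega_j^s$ simultaneously in every variable $j$ that has a positive gap at $\omega^s$.

This rule may create $2^p$ children. The second rule creates two, and passes a point $z$, the *anchor*, down the tree.

**OPERATION 3. ANCHORED ω-PARTITIONING.**

> If $s$ is the root, or the inherited anchor is settled in $C^s$, set $z\leftarrow\omega^s$.
>
> Choose any $j$ for which (1) fails with $x=z$ and $B=C^s$.
>
> Split variable $j$ at $z_j$. Both children inherit $z$.

Finiteness will follow from a weaker requirement, which allows arbitrary other splits.

**CONDITION A.** Every infinite path contains infinitely many subproblems $s$ such that $\omega^s$ is settled in some later box of that path.

## 3. Convergence and Finiteness

We attach to each feasible subproblem a signature drawn from a finite set. We then show that, once $\omega^s$ is settled, any descendant with the same signature as $s$ is discarded. All boxes in Lemmas 2 and 3 agree with $C$ in the coordinates outside $\mathcal J$.

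**LEMMA 1.** *Between iterations, every $x\in P$ with $f(x)<U$ lies in the box of an open subproblem. In particular, if Algorithm 1 stops, then $\tilde x$ is a global minimizer.*

*Proof.* The assertion holds initially, and $U$ never increases. Reduction and branching lose no such point. A subproblem is discarded or deleted only if all of its feasible points satisfy $f(x)\ge U$. □

**DEFINITION 2.** Let $x\in P\cap B$. The *signature* of $(x,B)$ consists of the face of $P$ that contains $x$ in its relative interior, together with the following data for each $j\in\mathcal J$:

- if $x_j$ is a breakpoint, that breakpoint;
- otherwise, the open piece $(t_{j,i-1},t_{ji})$ containing $x_j$, and the truth values of the two equations $x_j=l_j^B$ and $x_j=u_j^B$.

The signature of a subproblem $s$ is that of $(\omega^s,C^s)$.

Thus a signature records which bounds are active, but not their values. Let $\Phi$ be the number of nonempty faces of $P$, including $P$ itself, and put

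$$K=\Phi\prod_{j\in\mathcal J}(5\kappa_j-1).$$

A face is determined by its active constraints, so $\Phi\le 2^m3^n$. For SCP, $K=4^p\Phi\le 2^m12^n$.

**LEMMA 2.** *There are at most $K$ signatures.*

*Proof.* Fix a face $F$ and an index $j\in\mathcal J$. If $x_j=l_j$ throughout $F$, or $x_j=u_j$ throughout $F$, there is one possibility for the data of $j$. Otherwise $l_j<x_j<u_j$ on the relative interior of $F$. There are then $\kappa_j-1$ possible breakpoints, and $4\kappa_j$ choices of a piece with two truth values. □

**LEMMA 3.** *Let $B'\subseteq B$ be boxes, let $x\in P\cap B$, and let $y$ minimize $g^{B'}$ over $P\cap B'$. If $x$ is settled in $B'$, and $(x,B)$ and $(y,B')$ have the same signature, then*

$$g^{B'}(y)\ge f(x).$$

*Proof.* Write $g'$, $l'$, $u'$ for the data of $B'$, and put $d=y-x$.

We first show that $d$ is a feasible direction at $y$. The points $x$ and $y$ lie in the relative interior of the same face of $P$, so $y+\tau d\in P$ for small $\tau>0$. This also takes care of the bounds with $j\notin\mathcal J$.

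Let $j\in\mathcal J$ and $d_j>0$. Since the signatures agree and $x_j\neq y_j$, both numbers lie in one open piece and have the same truth values. If $y_j=u_j'$, then $x_j=u_j^B\ge u_j'=y_j$, which contradicts $d_j>0$. Hence $y_j<u_j'$. Symmetrically, $d_j<0$ implies $y_j>l_j'$. Therefore

$$y+\tau d\in P\cap B'\quad\text{for all small }\tau\ge0.\tag{2}$$

Next we construct affine functions $\lambda_j:\mathbb R\to\mathbb R$ such that

$$\lambda_j(y_j+\tau d_j)=g_j'(y_j+\tau d_j)\ \text{ for small }\tau\ge0,\qquad \lambda_j(x_j)\ge f_j(x_j).\tag{3}$$

*Case (i): $j\notin\mathcal J$.* Take $\lambda_j=f_j$.

*Case (ii): $j\in\mathcal J$ and $d_j=0$.* Then $x_j=y_j\in[l_j',u_j']$, so (1) gives $g_j'(y_j)=f_j(x_j)$. Take $\lambda_j$ to be this constant.

*Case (iii): $j\in\mathcal J$ and $d_j\neq0$.* By symmetry assume $d_j>0$. Let $I$ be the open piece containing $x_j$ and $y_j$. The interval $I\cap[l_j',u_j']$ contains $y_j$ and all points slightly to its right. By (E1), $g_j'$ is affine on this interval. Let $\lambda_j$ be its affine extension. The first part of (3) then holds.

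If $x_j\ge l_j'$, then $x_j\in I\cap[l_j',u_j']$, and (1) gives $\lambda_j(x_j)=f_j(x_j)$.

If $x_j<l_j'$, then $l_j'\in(x_j,y_j]\subset I$. The function $f_j-\lambda_j$ is concave on $I$, vanishes at $l_j'$ by (E1), and is nonnegative slightly to the right of $l_j'$. If it were positive at $x_j$, concavity would make it positive at $l_j'$. So $f_j(x_j)\le\lambda_j(x_j)$, and (3) is proved.

Finally, put $\lambda(\xi)=\sum_j\lambda_j(\xi_j)$. By (2), (3) and the optimality of $y$, we have $\lambda(y+\tau d)\ge\lambda(y)$ for small $\tau>0$. Since $\lambda$ is affine, $\lambda(y-d)\le\lambda(y)$. Hence

$$f(x)\le\lambda(x)=\lambda(y-d)\le\lambda(y)=g'(y).\qquad\square$$

Call a sequence $s_1,s_2,\dots$ of branched subproblems a *chain* if each $s_{i+1}$ is a proper descendant of $s_i$ and $\omega^{s_i}$ is settled in $C^{s_{i+1}}$.

**THEOREM 1.** *Let Algorithm 1 be applied to SPCP with Operation 1, any selection rule, and any domain reduction allowed by Section 2.3.*

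*(a) Whatever the branching rule, a chain has at most $K$ members.*

*(b) If Condition A holds, the algorithm terminates finitely with a global minimizer.*

*(c) Let $N\ge1$ be an integer. If Operation 2 is used at every level divisible by $N$, with arbitrary branching at the other levels, then the depth is at most $NK$. If Operation 3 is used throughout, the depth is at most $pK$. In both cases the algorithm terminates finitely with a global minimizer.*

*Proof.* (a) Suppose that a chain has more than $K$ members. By Lemma 2, two of them, $s$ and a descendant $r$, have the same signature. The point $\omega^s$ is settled in the box of the member that follows $s$, and hence in $C^r$. Lemma 3 gives $\beta^r\ge f(\omega^s)$. But $U\le f(\omega^s)$ from the time $s$ is processed. So $r$ is discarded in Step 2, although it was assumed to be branched.

(b) Suppose that there is an infinite path. Condition A and the persistence of (1) in sub-boxes allow us to extract an infinite chain from it, contrary to (a). Every subproblem has finitely many children, so the tree is finite by König's lemma. Each iteration processes a different subproblem. The algorithm therefore stops, and Lemma 1 applies.

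(c) After Operation 2, the point $\omega^s$ is settled in every child of $s$. So the branched subproblems of a path at levels $0,N,2N,\dots$ form a chain, and (a) gives the bound $NK$.

Under Operation 3, the subproblems of a path at which the anchor is reset form a chain. While an anchor is kept, each index of $\mathcal J$ is used at most once, because the split establishes (1) permanently for that index. This gives the bound $pK$.

In both cases there is no infinite path, so (b) applies. □

The depth bound for SCP is exponential in $n+m$, and the next result shows that this order is attained. The construction uses the reflection technique of Ben-Tal and Nemirovski [3] and Kaibel and Pashkovich [8].

**PROPOSITION 1.** *For every integer $h\ge2$ there is an SCP with $n=h+1$, $m=h+2$ and one nonlinear variable on which Operations 2 and 3, without domain reduction, each produce depth at least $2^h-2$.*

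*Proof.* The variables are $t,\theta_0,\dots,\theta_{h-1}$. Define

$$\mu_i=2^{2^{i+1}-1},\qquad a_i=t-\sum_{r<i}\theta_r,\qquad c_i=t+\sum_{r<i}\mu_r\theta_r .$$

Impose $t\ge0$ and $0\le\theta_i\le a_i-c_i/\mu_i$ for $0\le i<h$. Let $Q_i$ be the set of triples $(a_i,t,c_i)$ allowed by the constraints on $t,\theta_0,\dots,\theta_{i-1}$. It is a convex cone. We claim that it is generated by the vectors $v_k=(2^{-k},1,2^k)$ with $0\le k<2^i$.

The claim is clear for $i=0$. If it holds for $i$, then $a_i-c_i/\mu_i\ge0$ on $Q_i$. As $\theta_i$ runs over its range, $(a_{i+1},t,c_{i+1})$ runs over the segment from $(a_i,t,c_i)$ to its image under the linear map

$$M_i(a,t,c)=(c/\mu_i,\ t,\ \mu_i a).$$

So $Q_{i+1}$ is the convex hull of $Q_i\cup M_iQ_i$. Since $M_iv_k=v_{2^{i+1}-1-k}$, the claim follows.

Now add the equation $a_h=1$. The pair $(t,c_h)$ then ranges over the convex hull of the points $(2^k,4^k)$, $0\le k<2^h$. With $T=2^{2^h-1}$, the box $C=[1,T]\times[0,T]^h$ contains the feasible set. We minimize $c_h-t^2$, so that $f^\star=0$. With one nonlinear variable, Operations 2 and 3 coincide.

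Consider a subproblem with $t\in[1,2^k]$, where $2\le k<2^h$. Its relaxed objective is $c_h-(1+2^k)t+2^k$, which equals $(\tau-1)(\tau-2^k)$ at a vertex $(\tau,\tau^2)$ of the polygon. Among the vertices, this value is least only at $\tau=2^{k-1}$, where it is negative. The subproblem is therefore branched and has the child $t\in[1,2^{k-1}]$. Letting $k$ descend from $2^h-1$ to $2$ proves the result. □

## 4. Discussion of Related Algorithms

In this section the subproblems of an infinite path are indexed by their level $q$. We write $C^q$, $g^q$, $\omega^q$ and $\beta^q$ for their data.

**LEMMA 4.** *Under least-lower-bound selection, $\beta^q\le f^\star$ for all $q$ on every infinite path.*

*Proof.* Consider the moment at which subproblem $q+1$ is selected. If $U>f^\star$, then by Lemma 1 some open box contains a global minimizer. Its inherited bound is at most $f^\star$, so the selection rule gives $\beta^q\le f^\star$. If $U=f^\star$, then $\beta^q\le\beta^{q+1}<f^\star$, by (E2) and because subproblem $q+1$ is branched. □

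### 4.1. Exhaustive Partitioning

In our notation, the two requirements of Shectman and Sahinidis [10, Section 4] take the following form.

**CONDITION 1.** Along every infinite path and for every $j$, either $u_j^q-l_j^q\to0$, or $f_j$ is affine on $[l_j^q,u_j^q]$ for large $q$.

**CONDITION 2.** Every global minimizer that lies in all boxes of an infinite path is settled in one of them, for instance because the algorithm partitions through it.

**COROLLARY 1.** *For SPCP with least-lower-bound selection, Conditions 1 and 2 imply Condition A, and hence finite termination.*

*Proof.* Take an infinite path and an accumulation point $x^\star$ of $\{\omega^q\}$. This point lies in $P$ and in every $C^q$.

Suppose that the $j$th interval shrinks to a point. The value $g_j^q(\omega_j^q)$ is at least the minimum of $f_j$ on that interval, so lower semicontinuity gives $\liminf_q g_j^q(\omega_j^q)\ge f_j(x_j^\star)$. For the other indices, $g_j^q$ eventually agrees with $f_j$ and with a fixed affine function. Passing to the limit along a subsequence and using Lemma 4, we obtain $f(x^\star)\le f^\star$. By Condition 2, $x^\star$ is eventually settled.

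Now fix $q$ and $j$. We check that (1) holds for $\omega^q$ in all sufficiently late boxes. This is clear if $f_j$ eventually becomes affine. Otherwise the intervals shrink to $x_j^\star$. Then either $\omega_j^q\ne x_j^\star$ and they eventually exclude $\omega_j^q$, or $\omega_j^q=x_j^\star$ and (1) holds because $x^\star$ is settled. So every $\omega^q$ is eventually settled. □

**REMARK 1.** Condition 2 must cover all global minimizers, and not only one stored incumbent. Minimize $-x^2$ with $D=[-1/5,1/5]$ and $C=[-1,1]$, without domain reduction. If the incumbent remains $1/5$ and all other splits are bisections, then $-1/5$ never becomes an endpoint, and its box is never discarded. Operations 2 and 3 need no provision for such ties.

### 4.2. The Relaxed Algorithm of Falk and Soland

Let FSR denote Algorithm 1 applied to SCP without domain reduction, with each $\omega^s$ a vertex of $P\cap C^s$, and with the following rule.

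**OPERATION 4. RELAXED ω-PARTITIONING.**

> Choose one variable $j$ with the largest gap at $\omega^s$, and split it at $\omega_j^s$.

As recounted in [10, Section 4], Falk and Soland claimed that FSR is finite, Horst and Tuy [6, p. 362] questioned the claim, and the matter was left open. Operation 4 abandons $\omega^s$ after one split, so that point may never become settled.

**THEOREM 2.**

*(a) FSR is finite on every SCP with at most two nonlinear variables, under any selection rule.*

*(b) Suppose that every $f_j$ is concave and continuously differentiable on $[l_j,u_j]$. Then FSR with least-lower-bound selection is finite for the objective $f(x)+c\cdot x$, for all $c$ outside a countable union of hyperplanes in $\mathbb R^n$.*

*(c) There is an SCP with rational data, $n=3$ and $f(x)=-\|x\|_2^2$ on which FSR does not terminate. This holds under every selection rule, even if a global minimizer is supplied at the start.*

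*Proof.* Take $\mathcal J$ to be the set of nonlinear variables. Along a path, any one point can serve as the branching point at most $p$ times, since each split permanently closes one of its gaps.

(a) Suppose that there is an infinite path. Some signature occurs at infinitely many levels. Let $q<r$ be two such levels. Since $r$ is branched, $\beta^r<f(\omega^q)$, and Lemma 3 shows that $\omega^q$ is not settled in $C^r$.

An index for which (1) fails differs from the index split at level $q$. By (E2), it also has a positive gap at $\omega^q$ in $C^q$. So two variables have positive gaps at level $q$. They make up all of $\mathcal J$, and by (E1) both lie strictly between their bounds.

Hence $P\cap C^q$ coincides with $P$ near $\omega^q$, and $\omega^q$ is a vertex of $P$. This happens for infinitely many $q$, while $P$ has finitely many vertices and each can be used at most twice. This is a contradiction.

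(b) Consider the boxes obtainable from $C$ by finitely many splits, each through a vertex of the intersection of $P$ with the current box. Let $\Gamma$ contain the endpoints of their intervals and the coordinates of the vertices of $P$. The set $\Gamma$ is countable and does not depend on $c$.

For a box $B$, let $\sigma(B)$ be the vector of secant slopes of the $f_j$, with the derivative used on a degenerate interval. This vector depends continuously on the endpoints of $B$. The constraint normals of the polytopes $P\cap B$ come from a fixed finite list. So there is a finite set $Z$ of nonzero vectors such that every edge of every $P\cap B$ is parallel to a member of $Z$.

Exclude all $c$ such that $(\sigma(B)+c)\cdot z=0$ for some $z\in Z$ and some box $B$ with endpoints in $\Gamma$. Exclude also all $c$ for which two vertices of $P$ have equal objective values. The excluded set is a countable union of hyperplanes. For any other $c$, concavity implies that there is a unique global minimizer $x^\star$, and that it is a vertex of $P$.

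Suppose that there is an infinite path, and let $B=\bigcap_qC^q$. At each level one endpoint moves to the branching point, and the lengths of these moves tend to zero. The gap functions are uniformly Lipschitz and vanish at the endpoints. So the gap of the branching variable tends to zero, and by Operation 4 so do all gaps at $\omega^q$. Lemma 4 then shows that the objective values of the $\omega^q$ tend to the optimum. Hence $\omega^q\to x^\star$.

Each endpoint of $B$ is therefore either reached at a finite level or equal to a coordinate of $x^\star$. In both cases it belongs to $\Gamma$. For large $q$ and all $z\in Z$, the numbers $(\sigma(C^q)+c)\cdot z$ and $(\sigma(B)+c)\cdot z$ are thus nonzero and of the same sign.

It follows that the fixed function $(\sigma(B)+c)\cdot x$ increases strictly along every edge of $P\cap C^q$ that leaves $\omega^q$. So $\omega^q$ is its unique minimizer over $P\cap C^q$. Since $\omega^q\in C^{q+1}\subseteq C^q$, we obtain $\omega^{q+1}=\omega^q$ for all large $q$. One point is then used infinitely often, a contradiction.

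(c) Let $R(x_1,x_2,x_3)=(-x_3,x_1,x_2)$, a signed permutation of order six. Define

$$v=(1,1,1),\qquad d=(1,32,-40),\qquad w=v+\tfrac1{256}d,$$

$$D=\operatorname{conv}\{R^iv,\ R^iw:\ i=0,\dots,5\},$$

$$B(\varepsilon)=\Big[-1-\frac\varepsilon8,\ 1+\varepsilon\Big]\times\Big[-1-\frac\varepsilon{16},\ 1+\frac\varepsilon2\Big]\times\Big[-1-\frac\varepsilon{32},\ 1+\frac\varepsilon4\Big],$$

and take $C=B(1/16)$. We have

$$\|v+\tau d\|^2=3-14\tau+2625\tau^2.\tag{4}$$

In particular $\|w\|^2<3$. Since $v\in D\cap C$, it follows that $f^\star=-3$.

We now carry out one iteration on $B(\varepsilon)$, where $0<\varepsilon\le1/16$.

*The relaxed solution.* The secant of $-t^2$ on $[l,u]$ is $-(l+u)t+lu$, and the gap at $t$ is $(t-l)(u-t)$. For $B(\varepsilon)$, the sums $l+u$ form the vector $\frac{7\varepsilon}{32}(4,2,1)$. The relaxation therefore amounts to maximizing

$$32x_1+16x_2+8x_3=a\cdot x+7x_2,\qquad\text{where } a=(32,9,8),$$

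over $D\cap B(\varepsilon)$.

Since $a\cdot d=0$, we have $a\cdot v=a\cdot w=49$. For $1\le i\le5$, the point $R^iv$ is a sign vector different from $v$. So $a\cdot R^iv\le33$, and $a\cdot R^iw\le33+49\cdot40/256<41$. Thus $a\cdot x\le49$ on $D$, with equality exactly on the segment $[v,w]$.

In addition, $x_2\le1+\varepsilon/2$ on $B(\varepsilon)$. These two inequalities are tight together at exactly one point of $D$, namely

$$\omega=v+\frac{\varepsilon}{64}d=\Big(1+\frac\varepsilon{64},\ 1+\frac\varepsilon2,\ 1-\frac{5\varepsilon}8\Big).$$

This point lies in $B(\varepsilon)$, so it is the unique relaxed solution.

*The branching variable.* The three gaps at $\omega$ are

$$\gamma_1=\Big(2+\frac{9\varepsilon}{64}\Big)\frac{63\varepsilon}{64}>\frac{63\varepsilon}{32},\qquad\gamma_2=0,\qquad\gamma_3=\Big(2-\frac{19\varepsilon}{32}\Big)\frac{7\varepsilon}8<\frac{56\varepsilon}{32}.$$

Operation 4 must therefore choose $x_1$.

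*The bound.* By (4), $f(\omega)\le-3+7\varepsilon/32$. Hence

$$\beta=f(\omega)-\gamma_1-\gamma_3<-3=f^\star\le U,$$

and the subproblem is branched.

*The child.* The part with $x_1\le\omega_1$ is

$$\Big[-1-\frac\varepsilon8,\ 1+\frac\varepsilon{64}\Big]\times\Big[-1-\frac\varepsilon{16},\ 1+\frac\varepsilon2\Big]\times\Big[-1-\frac\varepsilon{32},\ 1+\frac\varepsilon4\Big]=R\,B(\varepsilon/2).$$

The map $R$ preserves $D$ and $f$, sends boxes to boxes, and permutes the gaps. Both the relaxed solution and the branching variable above are unique. So for every $q\ge0$, the box $R^qB(2^{-q-4})$ has a bound below $f^\star$ and, when processed, produces the child $R^{q+1}B(2^{-q-5})$. None of these subproblems can be discarded or deleted. The list $\mathcal S$ therefore never becomes empty. □

**REMARK 2.** Tightening bounds by feasibility does not repair the example. The polytope $D$ contains $(v+R^4v)/2=(1,0,0)$, and hence $e=(0,1,0)$. On the segment from $e$ to $(e+w)/2$, the coordinate $x_2$ covers $[1,17/16]$, while the other two stay in $(-1,1)$. By symmetry, $D$ meets all six facets of every box on the infinite path. Each of these boxes is thus already the smallest box containing its feasible points.

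### 4.3. The Algorithm of Soland

Soland [12] minimizes the secant function of a subproblem over all of $P$. Every branching point is then a vertex of $P$, so finiteness follows, at the price of weaker bounds. In Theorem 1 the relaxation is solved over $P\cap C^s$, and a branching point may be a vertex created by earlier splits. The finite set of signatures takes the place of the finite set of vertices.

## 5. Limits of Finiteness

We now show that no further piecewise differentiable term can be admitted alongside those of SPCP. In this section, Operation 1 uses the convex envelopes of the terms, which need not be piecewise affine.

**THEOREM 3.** *Let $\varphi$ be real-valued and lower semicontinuous on a compact interval, and differentiable outside a finite set. Suppose that $\varphi$ is not piecewise concave. Then there are a subinterval $[a,b]$ and a concave quadratic $h$ such that Algorithm 1, without domain reduction, does not terminate on*

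$$\min\{\varphi(x_1)+h(x_2):\ x_1=x_2,\ x\in[a,b]^2\}$$

*under any selection and branching rules.*

*Proof.* The exceptional points divide the domain into finitely many open intervals. If $\varphi$ were concave on each of them, lower semicontinuity would make it concave on their closures. Hence one of them contains an interval $[a,b]$ on which $\varphi$ falls strictly below its secant $\lambda$ at some point. Put

$$h(t)=-\lambda(t)+\eta(t-a)(b-t),\qquad\psi=\varphi+h,$$

with $\eta>0$ so small that $\psi$ takes a negative value. Since $\psi(a)=\psi(b)=0$, the minimum $f^\star$ of $\psi$ on $[a,b]$ is attained at an interior point $t^\star$, and $\psi'(t^\star)=0$.

Suppose that the algorithm terminates. Its finitely many leaves cover the feasible segment, and on each leaf box $B$ we have $g^B\ge f^\star$ at all feasible points. Boxes are closed and convex, so one leaf box $B$ contains $(t,t)$ for all $t\in[t^\star,t^\star+\delta]$, for some $\delta>0$.

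On this interval $g_1^B\le\varphi$, and the convex function $g_2^B$ lies below the secant of $h$ over the interval. Thus, as $\tau\downarrow0$,

$$g^B(t^\star+\tau,\ t^\star+\tau)\le\psi(t^\star+\tau)-\eta\tau(\delta-\tau)=f^\star-\eta\delta\tau+o(\tau).$$

The right-hand side is below $f^\star$ for small $\tau>0$, a contradiction. □

## 6. Conclusions

For separable piecewise concave objectives over polytopes, branch-and-bound with convex envelope bounds is finite whenever relaxed solutions keep being settled along each path. Exhaustive partitioning, combined with branching through optimal points and least-lower-bound selection, is one way to achieve this. Complete and anchored ω-partitioning achieve it directly, with an explicit bound on the depth. The relaxed rule of Falk and Soland can fail once there are three nonlinear variables.

The depth bound is exponential, and we make no claim about running times in practice. Theorems 1 and 3 determine the reach of this finiteness guarantee for lower semicontinuous, piecewise differentiable separable objectives under linear constraints. They do not address nonlinear constraints or general nonseparable objectives.
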